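# Massive data or over-parameterization: a sampling theorem for training deep ReLU nets on spatially sparse functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A smooth function supported on $s$ of the $N^d$ cubes of a partition can be represented by a deep net whose size scales with $s$. We ask how much data is needed to *train* a net of that size. We determine, up to logarithmic factors, the minimax error of all algorithms that use $m$ samples, $P$ epochs and $B$ bits of trainable state, for every smoothness $r>0$ and all values of these parameters. Besides a condition on the data and a condition on the model size, there is a third condition on the product $mPB$. To resolve the partition in one epoch, a model of minimal size needs about $N^{2r+2d}/s$ samples, whatever its architecture and training rule. A model that is $N^d/s$ times larger needs only about $N^{2r+d}$. Deep ReLU nets trained by gradient steps, pruning and regrowth attain the entire trade-off. The lower bound rests on a new data processing inequality for multi-pass streams.

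## I. Introduction

Successful applications of deep learning combine very large data sets with very large models, and the two resources appear to be partly interchangeable. Larger models reach a given error from fewer samples [15]. A trained net can often be pruned to a small fraction of its size, although a net of the smaller size is hard to train from scratch [11]. Approximation theory does not account for these observations, because the small net is already expressive enough. Nor do the usual bounds for empirical risk minimization (ERM), in which superfluous parameters only add variance.

Chui, Lin, Zhang and Zhou [8] proposed *spatial sparseness* as a feature through which the role of massive data can be studied rigorously. Their target is an $r$-smooth function on $[0,1]^d$ that vanishes outside $s$ unknown cubes of side $1/N$. Deep nets suit such targets because they provide localized approximation [7], [17]. The authors of [8] sought a sampling theorem, that is, the sample size at which the sparseness can be exploited, and put forward the condition
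$$
m/\log m\ \ge\ C\,N^{2r+2d}/s. \tag{1}
$$
They also asked for feasible learning strategies that realize the benefit of massive data.

Their estimator is ERM, which has free access to the whole sample. A training algorithm reads the data in sequence and retains only its weights and the state of its optimizer. A small net must therefore search for the support with a small memory. The purpose of this paper is to determine the price of that search.

Put $\delta=s/N^d$. Learning the target at spatial resolution $1/K$ means reaching squared error of order $\delta K^{-2r}$. We prove that, up to logarithms and beyond the accuracy of the zero estimator, this is possible with $m$ samples, $B$ bits and $P$ epochs if and only if
$$
m\gtrsim K^{2r+d},\qquad B\gtrsim \delta K^d,\qquad mPB\gtrsim K^{2r+d}\min\{K,N\}^d. \tag{2}
$$
The first two conditions are the familiar requirements of estimation and of representation. The third is our main finding. It does not involve $s$, so sparseness reduces the size of the final net without reducing the cost of finding it. With few epochs, one must pay either in data or in over-parameterization. For $K=N$, $P=1$ and $B\approx s$, the third condition becomes (1). Thus (1) is the sampling threshold for training a net of minimal size in one epoch.

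Section II states the sampling theorem and compares it with earlier work. Section III describes deep ReLU nets and a training scheme that attain it. The upper bounds are proved in Section IV and the lower bounds in Section V.

## II. Sampling Theorem for Learners of Limited Size

### A. Spatially sparse and smooth functions

We use the classes of [8], [17]. Let $\mathbb I^d=[0,1]^d$ and $r=u+v$, with $u\in\mathbb N_0$ and $0<v\le1$. The class $Lip^{(r,c_0)}$ consists of the $u$ times differentiable functions whose partial derivatives of order $u$ are $v$-Hölder with constant $c_0$. Divide $\mathbb I^d$ into $N^d$ closed cubes $A_j$ of side $1/N$. For $1\le s\le N^d$, the class $Lip^{(N,s,r,c_0)}$ consists of those $f\in Lip^{(r,c_0)}$ that vanish outside some union $S$ of $s$ of the $A_j$. The volume of $S$ is $\delta=s/N^d$.

The samples $(x_i,y_i)_{i=1}^m$ are drawn independently from a law $\rho$ with regression function $f_\rho(x)=\mathbf E[y\mid x]$. Let $\mathcal M$ be the set of laws for which $x$ is uniform on $\mathbb I^d$, $|y|\le1$ and $f_\rho\in Lip^{(N,s,r,c_0)}$.

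Throughout, $m\ge3$ and $L=\log m$. Logarithms are natural unless marked otherwise. We write $\|\cdot\|$ for the norm of $L^2(\mathbb I^d)$ and for the Euclidean norm. Constants $C,C_i$ are positive and depend only on $r,d,c_0$, and $C$ may change from line to line.

### B. Learners of limited size

An *$(m,B,P)$-learner* has a random seed $\omega$, independent of the data, and a state in $\{0,1\}^B$. In each of $P$ epochs it reads $(x_1,y_1),\dots,(x_m,y_m)$ in this order. On reading a sample, it replaces its state by an arbitrary measurable function of the state, the sample, the seed, the epoch and the index $i$. Its output $\hat f$ is a function of the seed and the final state. Define
$$
e(m,B,P)=\inf_{(m,B,P)\text{-learners}}\ \sup_{\rho\in\mathcal M}\ \mathbf E\|\hat f-f_\rho\|^2 .
$$

For a neural net, $B$ counts the bits of all data-dependent weights, masks, gradient accumulators and optimizer variables. The architecture, activation, loss and initialization are unrestricted, and frozen random weights are free. The definition covers finite-precision implementations of one-pass stochastic gradient descent, cyclic mini-batch methods, full-batch gradient descent with $P$ iterations, and dynamic sparse training. It does not cover reshuffling between epochs or weights of infinite precision.

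We call $mPB$ the *training cost*. If every parameter is used once for every sample, it is proportional to the usual operation count times the word length.

### C. The sampling theorem

Each resource permits a certain resolution. Let
$$
K_{\rm data}=m^{1/(2r+d)},\qquad K_{\rm size}=(B/\delta)^{1/d},
$$
and let $K_{\rm cost}$ be the positive solution of $K^{2r+d}\min\{K,N\}^d=mPB$. Put
$$
K_*=\max\big\{\delta^{-1/d},\ \min\{K_{\rm data},K_{\rm size},K_{\rm cost}\}\big\}.
$$
The value $\delta^{-1/d}$ corresponds to the error of the zero estimator.

**Theorem 1.** *For all $r,c_0>0$, all $d,N,s,B,P\in\mathbb N$ with $s\le N^d$, and all $m\ge3$,*
$$
C_1L^{-3}\,\delta K_*^{-2r}\ \le\ e(m,B,P)\ \le\ C_2L^{6r/d}\,\delta K_*^{-2r}. \tag{3}
$$

When $K_*>N$, the theorem says that, up to logarithms,
$$
e(m,B,P)\approx\frac{s}{N^d}\left[m^{-\frac{2r}{2r+d}}+\Big(\frac{BN^d}{s}\Big)^{-\frac{2r}{d}}+\Big(\frac{mPB}{N^d}\Big)^{-\frac{2r}{2r+d}}\right].
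$$
Comparing exponents in (3) gives the following statement at the resolution of the partition.

**Corollary 1.** *Let $N\to\infty$ with $s=N^{t_1d+o(1)}$, $B=N^{t_2d+o(1)}$, $m=N^{t_3+o(1)}$ and $P=N^{o(1)}$, where $0<t_1\le1$. Then $e(m,B,P)\le\delta N^{-2r+o(1)}$ if and only if*
$$
t_2\ge t_1\qquad\text{and}\qquad t_3\ge 2r+d+d\max\{1-t_2,0\}.
$$

Between $B\approx s$ and $B\approx N^d$, the required sample size is therefore inversely proportional to the model size. We record three further consequences of Theorem 1, all up to logarithms.

*Statistical optimality requires over-parameterization.* To reach resolution $K\gg\delta^{-1/d}$ from the smallest possible sample, $m\approx K^{2r+d}$, one needs $PB\gtrsim\min\{K,N\}^d$. The result can be stored in about $\delta K^d$ bits. If $K\le N$ and the number of epochs is bounded, the model being trained must be $N^d/s$ times larger than the model it needs to produce. Some over-parameterization remains necessary until $m\approx(N^{2d}/s)^{(2r+d)/d}$.

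*The optimal cost follows a broken power law.* The least training cost for resolution $K$ is
$$
K^{2r+2d}\ \ (K\le N),\qquad N^dK^{2r+d}\ \ (N\le K\le N\delta^{-1/d}),\qquad \delta K^{2r+2d}\ \ (K\ge N\delta^{-1/d}).
$$
In the first range it is the same as for a target of full support.

*Unrestricted estimators do better than is stated in [8].* For unlimited $B$ and $m\ge N^{2r+d}$, the rate in (3) is $\delta m^{-2r/(2r+d)}$. For small $\delta$ this lies below the lower bound $\delta^{d/(2r+d)}m^{-2r/(2r+d)}$ in [8, Theorem 1]. The discrepancy arises in Step 3 of the proof of [8, Lemma 11]. There the sum runs over the roughly $\delta m$ samples in $S$, but each term is averaged over all of $\mathbb I^d$, so the factor $\delta$ is counted twice. We do not use that lower bound.

Let us compare Theorem 1 with what is known. The rates for deep nets on sparse and spatially inhomogeneous classes in [8], [13], [17], [23] place no restriction on training. For one-pass regression over classical smoothness classes, the memory needed is essentially that of storing the estimate [18], [25], and no third condition appears. Memory–sample trade-offs are known for parities [20] and for sparse parametric models [3], [5], [21], [22].

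Two results are closest to ours. Braverman, Garg, Ma, Nguyen and Woodruff [3] determine the communication needed to estimate a sparse Gaussian mean. For $K\le N$, the third condition in (2) is a random-design analogue of their theorem. Li and Lyu [16], extending the one-pass bound of [9], give a multi-pass lower bound for detecting a single perturbation with many unknown signs.

For $K>N$ both difficulties occur together: the learner must search $N^d$ cubes, each of which may hide $(K/N)^d$ unknown signs. In our variables, the two earlier bounds correspond to costs of $K^{2r}N^{2d}$ and $K^{2r+d}$. The true cost, $K^{2r+d}N^d$, exceeds these by factors of $(K/N)^d$ and $N^d$. Multi-pass bounds for other planted structures, obtained from conditions on an averaged likelihood ratio, appear in [12]. Our Proposition 1 needs no bound on the likelihood ratio, and its constant is independent of the number of signs in a cube. This is what allows every $r>0$ in Theorem 1.

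## III. Deep Nets in Realizing the Sampling Theorem

### A. Groups, cells and probes

Both halves of the proof use two nested partitions. Given $n,k\in\mathbb N$, divide $\mathbb I^d$ into $G=n^d$ equal cubes, called *groups*, and divide each group into $k^d$ equal *cells*. There are $D=(nk)^d$ cells. We identify a group with its set of cells when convenient.

In Sections III and IV, $K\ge\delta^{-1/d}$ is a target resolution and
$$
(n,k)=(N,\lceil K/N\rceil)\ \text{ if }K\ge N,\qquad (n,k)=(\lceil K\rceil,1)\ \text{ if }K<N.
$$
Then $K^d\le D\le(2K)^d$, $G\le(2\min\{K,N\})^d$ and $\delta G\ge1$.

Fix an orthonormal basis of the polynomials of degree at most $u$ on $\mathbb I^d$, and rescale it to each cell. In each group $g$ this gives orthonormal functions $\varphi_{g,1},\dots,\varphi_{g,J}$, where $J=\binom{u+d}{d}k^d$. We number them in the same way in every group. For $\eta\in\{-1,1\}^J$, define the *probe*
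$$
\Phi_g=\sum_{j=1}^J\eta_j\varphi_{g,j}.
$$
With random signs, a single output weight attached to $\Phi_g$ tests the entire group. This is the idea of the sketch of Alon, Matias and Szegedy [2].

**Lemma 1.** *Suppose that $m\ge C_3D$, with $C_3$ large enough. There are functions $\tilde\varphi_{g,j}$ and $\tilde\Phi_g$, bounded by $C\sqrt D$ and vanishing outside the corresponding cell and group respectively, such that*
$$
\|\tilde\varphi_{g,j}-\varphi_{g,j}\|\le1/m,\qquad\|\tilde\Phi_g-\Phi_g\|\le1/m.
$$
*Each $\tilde\varphi_{g,j}$ is a ReLU net with $O(L)$ layers and nonzero parameters. For fixed $\eta$, any $W$ of the $\tilde\Phi_g$ are the outputs of one ReLU net with $O(L)$ layers and $O(W+JL)$ nonzero parameters.*

### B. Training by pruning and regrowth

Let $m_0=\lceil C_4K^{2r+d}L\rceil$, and cut each epoch into $\lfloor m/m_0\rfloor$ mini-batches of $m_0$ consecutive samples. Consider a net $F_w=\sum_lw_lF_l$ and the mini-batch loss $\frac1{2m_0}\sum_i(F_w(x_i)-y_i)^2$. One gradient step with step size one from $w=0$ gives
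$$
w_l=\frac1{m_0}\sum_iy_iF_l(x_i). \tag{4}
$$
We round each summand to a multiple of $1/m$. Put
$$
W=\min\{G,\lfloor B/(12L)\rfloor\},\qquad \lambda=K^{-r}G^{-1/2}.
$$
The scheme has two stages. Each gradient step uses the next mini-batch.

1. **Search.** Make $\lceil16L\rceil$ sweeps. In each sweep, draw a fresh uniform $\eta$ and go through the groups $W$ at a time. Grow their probes $\tilde\Phi_g$, take the step (4), mark each group with $|w_g|\ge\lambda/2$, and prune the probes. Keep at most $C_5\delta G$ marked groups, discarding any further ones.
2. **Fit.** Grow the features $\tilde\varphi_{g,j}$ of the marked groups, take the step (4), and truncate the resulting net to $[-1,1]$.

Selecting new connections by the size of their gradients is also the principle of the practical method of [10]. Here the data determine the output weights and the choice of subnets, while the weights inside each subnet are prescribed.

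**Theorem 2.** *There are constants $C_4,C_5,C_6$ with the following property. If $K\ge\delta^{-1/d}$ and*
$$
m\ge C_6K^{2r+d}L^2,\qquad B\ge C_6\delta K^dL,\qquad mPB\ge C_6K^{2r+d}\min\{K,N\}^dL^3, \tag{5}
$$
*then the scheme is an $(m,B,P)$-learner, and*
$$
\sup_{\rho\in\mathcal M}\mathbf E\|\hat f-f_\rho\|^2\le C\delta K^{-2r}.
$$
*The net being trained always has $O(L)$ layers and $O(B)$ nonzero parameters. The final net has $O(\delta K^dL)$ nonzero parameters.*

By Theorem 1, no other architecture or training rule improves on this trade-off by more than logarithmic factors.

## IV. Upper Bound Estimates

### A. Proof of Lemma 1

Let $\sigma(t)=\max\{t,0\}$. For a cube $E$, [8, Proposition 1] provides a net $\mathcal N_E$ with two hidden layers and $4d+1$ neurons. It takes values in $[0,1]$, vanishes outside $E$, and equals $1$ on the concentric cube $E'$ whose side is $1-m^{-8}$ times that of $E$. For a function with $|F|\le R$, put
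$$
[F]_E=\sigma\big(F-R(1-\mathcal N_E)\big)-\sigma\big(-F-R(1-\mathcal N_E)\big).
$$
Then $|[F]_E|\le|F|$, and $[F]_E$ equals $F$ on $E'$ and $0$ outside $E$.

Multiplication on a bounded set can be approximated uniformly to accuracy $\varepsilon$ by a ReLU net with $O(\log(1/\varepsilon))$ layers and parameters [24, Proposition 3]. Hence each reference polynomial is approximated on $\mathbb I^d$ to accuracy $m^{-4}$ by a net of size $O(L)$. Truncate this net at a constant level, rescale it to a cell $c$, and apply $[\,\cdot\,]_c$. The result $\tilde\varphi_{g,j}$ has the required support and bound, and its $L^2$ error is at most $Cm^{-4}$.

Let $g_0=[0,1/n]^d$ and $F=\sum_j\eta_j\tilde\varphi_{g_0,j}$. Only boundedly many terms are nonzero at any point, so $|F|\le C\sqrt D$. Write $g=g_0+o_g$. For $g$ in a set $\mathcal W$ of $W$ groups, define
$$
\tilde\Phi_g(x)=\Big[F\Big(x-\sum_{g'\in\mathcal W}\mathcal N_{g'}(x)\,o_{g'}\Big)\Big]_g .
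$$
This function does not depend on the other members of $\mathcal W$. On the inner cube of $g$ it equals $\sum_j\eta_j\tilde\varphi_{g,j}$, and the rest of $g$ has volume at most $dm^{-8}/G$. Its $L^2$ error is therefore at most $CJm^{-4}\le1/m$. All $W$ outputs share one copy of $F$, which gives the stated size. $\square$

### B. Proof of Theorem 2

Write $f=f_\rho$ and $\beta_g=(\langle f,\varphi_{g,j}\rangle)_{j\le J}$.

**Lemma 2.** *We have $\|f-\sum_{g,j}\beta_{g,j}\varphi_{g,j}\|^2\le C\delta K^{-2r}$. There is a set $\mathcal G$ of at most $\delta G$ groups such that*
$$
J\sum_{g\notin\mathcal G}\|\beta_g\|^2\le C\delta G\lambda^2. \tag{6}
$$
*Moreover, $\|f\|^2\le C\delta^{1+2r/d}$.*

*Proof.* On a cube of side $\ell$, $f$ differs by at most $C\ell^r$ from its Taylor polynomial of degree $u$ at any point of the cube. If the cube is not contained in $S$, we may expand at a point outside $S$, and so $|f|\le C\ell^r$ on it.

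The cells contained in $S$ have total volume at most $\delta$. The integral of $f^2$ over all other cells is at most $C\delta K^{-2r}$. This proves the first assertion.

If $K\ge N$, let $\mathcal G$ consist of the cubes that form $S$. The left side of (6) is then zero. If $K<N$, groups are cells and $J\le C$, so we may take for $\mathcal G$ the cells contained in $S$.

The last assertion is trivial for $\delta=1$. Otherwise, use a partition into cubes of side $1/(\lceil\delta^{-1/d}\rceil-1)\le2\delta^{1/d}$. Their volume exceeds $\delta$, so none of them is contained in $S$. $\square$

*Proof of Theorem 2.* We choose $C_4$ and $C_5$ first and then take $C_6$ large. In particular Lemma 1 applies and $m_0\le m$.

*Resources.* A running sum in (4) is a multiple of $1/m$ of size at most $Cm_0\sqrt D\le m^2$, so it takes at most $6L$ bits. The $W$ sums of the search stage take at most $B/2$ bits. The signs, the list of marked groups and the sums of the fitting stage take at most $C\delta GJL\le C\delta K^dL\le B/2$ bits.

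The scheme uses
$$
\lceil16L\rceil\lceil G/W\rceil+1\le CL(1+GL/B)
$$
mini-batches. At least $mP/(2m_0)$ are available, which is enough by (5). The sizes of the nets follow from Lemma 1.

*Concentration.* Put $\lambda'=K^{-r}D^{-1/2}\le\lambda$. By (5), $\lambda'\ge16/m$.

The variable $y\tilde\Phi_g(x)$ is bounded by $C\sqrt D$ and has second moment at most $CD/G$. The variable $y\tilde\varphi_{g,j}(x)$ is bounded by $C\sqrt D$ and has second moment at most $C$. Note that $\lambda\sqrt D\le D/G$ and $\lambda'\sqrt D\le1$. By Bernstein's inequality, their mini-batch averages deviate from their means by more than $\lambda/8$ and $\lambda'/8$, respectively, with probability at most
$$
2\exp\big(-m_0K^{-2r}/(CD)\big)\le m^{-4},
$$
provided that $C_4$ is large. Rounding and Lemma 1 add an error of at most $2/m$.

The positions of the mini-batches are deterministic. We take a union bound over all probes and all pairs $(g,j)$, marked or not, so the reuse of data across epochs is harmless. There are at most $m^2$ such averages. Outside an event of probability $m^{-2}$, therefore,
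$$
|w_g-\eta\cdot\beta_g|\le\lambda/4\ \text{ in every sweep},\qquad |w_{g,j}-\beta_{g,j}|\le\lambda'/4. \tag{7}
$$

Since $\mathbf E(\eta\cdot\beta_g)^4\le3\|\beta_g\|^4$, the Paley–Zygmund inequality gives $|\eta\cdot\beta_g|\ge\|\beta_g\|/2$ with probability at least $3/16$. Outside a further event of probability $Gm^{-3}\le m^{-2}$, this occurs for every $g$ in at least one sweep.

*Error.* Assume that neither exceptional event occurs. A marked group satisfies $\sqrt J\|\beta_g\|\ge\lambda/4$ by (7). By (6), there are at most $C_5\delta G$ such groups for a suitable $C_5$, so none is discarded.

Every group with $\|\beta_g\|\ge2\lambda$ is marked. By (6), the unmarked groups contribute at most $C\delta G\lambda^2=C\delta K^{-2r}$ to the squared error. The marked groups contribute at most $C_5\delta GJ\lambda'^2\le C\delta K^{-2r}$. Replacing $\varphi_{g,j}$ by $\tilde\varphi_{g,j}$ costs at most $Cm^{-2}\sum w_{g,j}^2\le Cm^{-2}$, because the supports have bounded overlap.

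Truncation does not increase the error, and it bounds the contribution of the exceptional events by $8m^{-2}$. Since $\delta K^{-2r}\ge K^{-2r-d}\ge1/m$, Lemma 2 completes the proof. $\square$

### C. Proof of the upper bound in Theorem 1

We may assume $C_6>1$. Put $K=K_*/(C_6L^3)^{1/d}$. If $K\ge\delta^{-1/d}$, then $K_*=\min\{K_{\rm data},K_{\rm size},K_{\rm cost}\}$, so (5) holds and Theorem 2 applies. If $K<\delta^{-1/d}$, the zero estimator has error at most $C\delta^{1+2r/d}$ by Lemma 2. In both cases $e(m,B,P)\le C\delta K^{-2r}$. $\square$

## V. Proof of the Lower Bounds

We write $H$ for entropy, $I$ for mutual information, and $\mathrm{KL}$ for relative entropy. The Hellinger distance is $h(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$, so that $\mathrm{TV}\le h$ and $h^2\le\mathrm{KL}$. We use the following standard facts.

- **(F1)** If $X_1,\dots,X_l$ are independent, then $\sum_iI(X_i;Y)\le I(X_1,\dots,X_l;Y)\le H(Y)$.
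- **(F2)** If $|F|\le1$ and $\mathbf EF(X)=0$, then $\mathbf E(\mathbf E[F(X)\mid Y])^2\le2I(X;Y)$. This follows from Pinsker's inequality.
- **(F3)** For $R\ge0$, $\mathbf E_\mu\log R\le\mathrm{KL}(\mu\|\nu)+\mathbf E_\nu R-1$. This follows from the variational formula for $\mathrm{KL}$ and $\log x\le x-1$.
- **(F4)** Let $\eta$ be uniform on $\{-1,1\}^l$, and obtain $\epsilon$ by flipping its coordinates independently with probability $(1-\alpha)/2$. If $\epsilon$ and $Y$ are conditionally independent given $\eta$, then $I(\epsilon;Y)\le\alpha^2I(\eta;Y)$.

For (F1)–(F3), see [6, Chapter 4]. Fact (F4) is the tensorized strong data processing inequality for the binary symmetric channel [1], [19].

### A. A data processing inequality for multi-pass streams

Consider $D\ge3$ cells, partitioned into groups, and a parameter $\theta\in[-\frac12,\frac12]^D$. Define laws on $\{0,-1,1\}$ by
$$
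q_x(0)=1-\frac1D,\qquad q_x(\pm1)=\frac{1\pm x}{2D}.
$$
A *round* lists one symbol for each cell $c$, in a fixed order, with law $q_{\theta_c}$. A *block* consists of $D$ rounds. All symbols are independent. A nonzero symbol represents a labelled sample in its cell, so a block contains on average one sample per cell.

A group $g$ is *silent* if $\theta$ vanishes on it. For such a group, $\epsilon$ denotes a uniform element of $\{-1,1\}^g$, extended by zero to the other cells. For $0<a<1$, put
$$
\Lambda=\lceil2\log_2(2D/a)\rceil,\qquad \alpha=2a\Lambda .
$$

**Proposition 1.** *Suppose that $\alpha\le1/4$. Let a deterministic algorithm with $b$ bits of state make $P$ passes over $T$ blocks, with transitions that may depend on the pass and the position. Let $\Pi_\theta$ be the law of its final state. Then, for every $\theta$,*
$$
\sum_{g\ \mathrm{silent}}\mathbf E_\epsilon\,h^2(\Pi_\theta,\Pi_{\theta+a\epsilon})\le CT\alpha^2(Pb+\log D), \tag{8}
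$$
*where $C$ is absolute.*

The usual approach would hand each block to one party in a communication protocol. That cannot prove (8). When $a^4|g|$ is large, a single party can already detect the perturbation by comparing samples that fall in the same cell. We must therefore use the memory bound inside a block as well.

To do so, we construct an auxiliary law by linearizing the likelihood ratio of each cell. Under this law the data, averaged over $\epsilon$, have *exactly* the unperturbed distribution, so all groups draw on one common entropy budget. We then show that an algorithm with little memory cannot tell the auxiliary law from the perturbed one.

### B. Analysis of one block

Let $Z=(Z_1,\dots,Z_{D^2})$ be one block. Consider a deterministic $P$-pass algorithm with $b$ bits, which may also apply an arbitrary fixed map to its state between passes. Let $z=z(Z)$ be the list of its states at the ends of the $P$ passes.

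Let $V_t$ consist of $z$ and the $P$ states just after position $t$, one from each pass. Then $V_0$ is determined by $z$, and $V_t$ is obtained from $(V_{t-1},Z_t)$ by applying the $P$ transitions in parallel. In particular, $V_{t-1}$ is a function of $(z,Z_{<t})$. Running all passes in parallel after conditioning on their final states is a device of [4].

**Lemma 3.** *Let $Z$ have any law $\mu$, and let $\nu$ be the product of its one-symbol marginals. Denote the corresponding laws of $z$ by $\mu^z$ and $\nu^z$. Then*
$$
\mathrm{KL}(\mu^z\|\nu^z)\le\sum_tI_\mu(Z_t;V_{t-1})-H_\mu(z).
$$

*Proof.* Fix $z_0$ with $\mu^z(z_0)>0$. Start from the value $V_0'$ determined by $z_0$. Successively draw $Z_t'$ from $\mu(Z_t\in\cdot\mid V_{t-1}=V'_{t-1})$ and apply the parallel transitions to obtain $V_t'$.

By induction on $t$, $(V'_{t-1},Z_t')$ has the law of $(V_{t-1},Z_t)$ given $z=z_0$. Thus the parallel runs end almost surely in the states listed in $z_0$. By induction on the pass, $z(Z')=z_0$ almost surely.

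A law concentrated on a set $E$ has relative entropy at least $-\log\nu(E)$ with respect to $\nu$. The chain rule therefore gives
$$
-\log\nu^z(z_0)\le\mathrm{KL}(\mathrm{law}(Z')\|\nu)=\sum_t\mathbf E_\mu\big[\mathrm{KL}\big(\mu(Z_t\in\cdot\mid V_{t-1})\,\|\,\nu_t\big)\ \big|\ z=z_0\big].
$$
Average over $z_0$ and subtract $H_\mu(z)$. $\square$

**Lemma 4.** *Suppose that $\alpha\le1/4$. Let $Q$ and $Q_\epsilon$ be the laws of a block under $\theta$ and $\theta+a\epsilon$. Then*
$$
\sum_{g\ \mathrm{silent}}\mathbf E_\epsilon\,h^2(Q^z,Q_\epsilon^z)\le C\alpha^2(Pb+\log D),
$$
*where $C$ is absolute.*

*Proof.* Identify a position $t$ with a pair $(c,\tau)$ consisting of a cell and a round, and write $t\in g$ if $c\in g$. Let $Z^c$ and $Z^g$ denote all symbols of a cell and of a group.

*Step 1: The auxiliary law.* Fix a silent group $g$. For $c\in g$, let $\chi_{c,\tau}$ be the indicator that fewer than $\Lambda$ of $Z_{c,1},\dots,Z_{c,\tau-1}$ are nonzero. Then
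$$
\pi_\tau:=Q(\chi_{c,\tau}=0)\le\binom D\Lambda D^{-\Lambda}\le\frac1{\Lambda!}\le\frac{a^2}{2D^2}.
$$
Put
$$
\kappa_{c,\tau}=\frac{\chi_{c,\tau}}{1-\pi_\tau},\qquad X_{c,\tau}=a\sum_{\tau'\le\tau}\kappa_{c,\tau'}Z_{c,\tau'}.
$$
Under $Q$, the processes $X_{c,\cdot}$ are independent martingales of mean zero, and $|X_{c,\tau}|\le\alpha$. Define a joint law of $(\epsilon,Z)$ by
$$
\widetilde Q(\epsilon,Z)=2^{-|g|}\,Q(Z)\prod_{c\in g}(1+\epsilon_cX_{c,D}).
$$
Below, expectations and information quantities refer to $\widetilde Q$, and $\widetilde Q_\epsilon$ is the law of $Z$ given $\epsilon$. The definition has the following consequences.

- $Z$ has law $Q$, whichever group was chosen, and $\epsilon$ is uniform.
- Given $Z^g$, $\epsilon$ is independent of the other symbols.
- Given $\epsilon$, the strings $Z^c$ are independent, and those outside $g$ keep their law under $Q$.

Let $p_t$ be the law of $Z_t$ under $Q_\epsilon$, and let $\tilde p_t$ be its conditional law given $(\epsilon,Z_{<t})$ under $\widetilde Q$. For $t\notin g$ the two agree. For $t=(c,\tau)\in g$, the martingale property gives
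$$
\tilde p_t(y)=q_0(y)(1+a\epsilon_c\gamma_ty),\qquad \gamma_t=\frac{\kappa_{c,\tau}}{1+\epsilon_cX_{c,\tau-1}}, \tag{9}
$$
whereas $p_t(y)=q_0(y)(1+a\epsilon_cy)$.

Given $\epsilon$, the past of cell $c$ has density $1+\epsilon_cX_{c,\tau-1}$ with respect to $Q$. Hence $\mathbf E[\gamma_t\mid\epsilon]=\mathbf E_Q\kappa_{c,\tau}=1$. It follows that $Q_\epsilon$ is the product of the one-symbol marginals of $\widetilde Q_\epsilon$.

Write $\gamma_t-1=\xi_t+\zeta_t$, where
$$
\xi_t=\frac1{1+\epsilon_cX_{c,\tau-1}}-1,\qquad\zeta_t=\frac{\kappa_{c,\tau}-1}{1+\epsilon_cX_{c,\tau-1}}.
$$
The same density formula and the bound $|X_{c,\tau-1}|\le\alpha$ give
$$
\mathbf E[\xi_t\mid\epsilon]=0,\qquad|\xi_t|\le2\alpha,\qquad\mathbf E|\zeta_t|=2\pi_\tau\le a^2/D^2. \tag{10}
$$

*Step 2: Comparison with $Q$.* Given $Z$, we can generate $\epsilon$ in two stages. First draw independent signs $\eta_c$ with means $X_{c,D}/\alpha$. Then flip each with probability $(1-\alpha)/2$. Unconditionally $\eta$ is uniform, so (F4) gives
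$$
\mathbf E_\epsilon\mathrm{KL}(\widetilde Q_\epsilon^z\|Q^z)=I(\epsilon;z)\le\alpha^2I(\eta;z)\le\alpha^2I_Q(Z^g;z).
$$
By (F1),
$$
\sum_{g\ \mathrm{silent}}\mathbf E_\epsilon\mathrm{KL}(\widetilde Q_\epsilon^z\|Q^z)\le\alpha^2Pb. \tag{11}
$$

*Step 3: Comparison with $Q_\epsilon$.* Put
$$
i_t=I(Z_t;V_{t-1}\mid\epsilon),\qquad j_t=I(Z_t;z\mid\epsilon,Z_{<t}).
$$
By the chain rule, $\sum_tj_t=H(z\mid\epsilon)$. Applying Lemma 3 for each $\epsilon$, we obtain
$$
\mathbf E_\epsilon\mathrm{KL}(\widetilde Q_\epsilon^z\|Q_\epsilon^z)\le\sum_t(i_t-j_t). \tag{12}
$$

Let $R_t(y)=\widetilde Q(Z_t=y\mid\epsilon,V_{t-1})/p_t(y)$ and $\Psi(x)=x\log x-x+1\ge0$. Then
$$
i_t=\mathbf E\log R_t(Z_t)=\mathbf E\sum_yp_t(y)\Psi(R_t(y)).
$$
The function $R_t$ is determined by $(\epsilon,z,Z_{<t})$. Apply (F3) conditionally on these variables, with $\nu=\tilde p_t$. Since $\sum_yp_t(y)R_t(y)=1$, we get
$$
i_t-j_t\le\mathbf E\sum_y\big(\tilde p_t(y)-p_t(y)\big)R_t(y).
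$$
For $t\notin g$ the right side vanishes. For $t=(c,\tau)\in g$, by (9), it equals
$$
\frac a{2D}\,\mathbf E\big[\epsilon_c(\xi_t+\zeta_t)\big(R_t(1)-R_t(-1)\big)\big].
$$
We have $p_t(\pm1)\ge1/(4D)$, and hence $0\le R_t(\pm1)\le4D$. By (10), the term with $\zeta_t$ is at most $2a^3/D^2\le\alpha^2/D^2$.

For the other term, put
$$
\bar\xi_t=\frac{\mathbf E[\xi_t\mid\epsilon,V_{t-1}]}{2\alpha}\in[-1,1].
$$
For $x\ge0$ and $|w|\le1$, Young's inequality gives
$$
w(x-1)\le\Psi(x)+e^w-1-w\le\Psi(x)+w^2.
$$
The term with $\xi_t$ is therefore
$$
\frac{a\alpha}D\sum_{y=\pm1}\mathbf E\big[\epsilon_cy\,\bar\xi_t\,(R_t(y)-1)\big]\le4a\alpha\,i_t+\frac{2a\alpha}D\,\mathbf E\bar\xi_t^{\,2}.
$$
Since $2a\le\alpha$, we have shown that
$$
i_t-j_t\le2\alpha^2i_t+\frac{\alpha^2}D\mathbf E\bar\xi_t^{\,2}+\frac{\alpha^2}{D^2}.
$$
Subtract $2\alpha^2(i_t-j_t)$ from both sides and use $1-2\alpha^2\ge1/2$. Inserting the result in (12) yields
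$$
\mathbf E_\epsilon\mathrm{KL}(\widetilde Q_\epsilon^z\|Q_\epsilon^z)\le4\alpha^2\sum_{t\in g}\Big(j_t+\frac{\mathbf E\bar\xi_t^{\,2}}D+\frac1{D^2}\Big). \tag{13}
$$

*Step 4: Summing over the groups.* We bound the terms in (13) by quantities that depend only on $Q$.

Let $j_t^0=I_Q(Z_t;z\mid Z_{<t})$. For $t\notin g$, the symbol $Z_t$ is independent of $(\epsilon,Z_{<t})$, so
$$
j_t=I(Z_t;z,\epsilon,Z_{<t})\ge j_t^0.
$$
On the other hand, $\sum_tj_t=H(z\mid\epsilon)\le H(z)=\sum_tj_t^0$. Hence $\sum_{t\in g}j_t\le\sum_{t\in g}j_t^0$. Summed over the silent groups, the first term in the bracket of (13) contributes at most $H(z)\le Pb$.

Let $U_\tau$ consist of $V_{(\tau-1)D}$ and all symbols of round $\tau$. A single symbol has entropy at most $D^{-1}\log(2eD)$, so
$$
H(U_\tau)\le2Pb+\log(2eD).
$$
For $t=(c,\tau)$, the variable $V_{t-1}$ is a function of $U_\tau$, and $\xi_t$ is a function of $(\epsilon,Z^c)$. Jensen's inequality, (10) and (F2) give
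$$
\mathbf E\bar\xi_t^{\,2}\le2I(Z^c;U_\tau\mid\epsilon).
$$
By (F1) and the independence properties in Step 1,
$$
\sum_{c\in g}I(Z^c;U_\tau\mid\epsilon)\le I(Z^g;U_\tau\mid\epsilon)\le I(Z^g,\epsilon;U_\tau)=I_Q(Z^g;U_\tau).
$$
By (F1) again, the sum of the right side over $g$ is at most $H(U_\tau)$. There are $D$ rounds, so the second term contributes at most $4Pb+2\log(2eD)$.

There are $D^2$ positions, so the third term contributes at most $1$. Thus
$$
\sum_{g\ \mathrm{silent}}\mathbf E_\epsilon\mathrm{KL}(\widetilde Q_\epsilon^z\|Q_\epsilon^z)\le4\alpha^2\big(5Pb+2\log(2eD)+1\big). \tag{14}
$$
Finally, the triangle inequality gives
$$
h^2(Q^z,Q^z_\epsilon)\le2\,\mathrm{KL}(\widetilde Q_\epsilon^z\|Q^z)+2\,\mathrm{KL}(\widetilde Q_\epsilon^z\|Q_\epsilon^z),
$$
and the lemma follows from (11) and (14). $\square$

### C. Proof of Proposition 1

We combine the blocks by an inequality of Jayram [14], as is done in [3]. We include its short proof.

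The *transcript* is the list of the states at the ends of all blocks in all passes. Fix $g$ and $\epsilon$. For $E\subseteq\{1,\dots,T\}$, let $\Gamma_E$ be the law of the transcript when the blocks in $E$ have parameter $\theta+a\epsilon$ and the others have parameter $\theta$.

The inputs that produce a given transcript form a product set over the blocks. For disjoint $E,E'$, we therefore have $\Gamma_E\Gamma_{E'}=\Gamma_\varnothing\Gamma_{E\cup E'}$ pointwise, and so
$$
h(\Gamma_E,\Gamma_{E'})=h(\Gamma_\varnothing,\Gamma_{E\cup E'}).
$$

Vectors $v_0,\dots,v_l$ in a Hilbert space satisfy
$$
\sum_{1\le i<j\le l}\|v_i-v_j\|^2\le l\sum_{i=1}^l\|v_i-v_0\|^2.
$$
For even $l$, a uniform perfect matching contains each pair with probability $1/(l-1)$. Hence any $l$ disjoint sets $E_i$ can be merged in pairs so that $\sum_ih^2(\Gamma_\varnothing,\Gamma_{E_i})$ grows by a factor of at most $l/(l-1)$.

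Start from the singletons, add empty sets until their number is a power of two, and merge repeatedly. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$,
$$
h^2(\Pi_\theta,\Pi_{\theta+a\epsilon})\le h^2(\Gamma_\varnothing,\Gamma_{\{1,\dots,T\}})\le4\sum_{i=1}^Th^2(\Gamma_\varnothing,\Gamma_{\{i\}}).
$$

In the $i$th term, the other blocks have the same law on both sides, and this law does not depend on $g$ or $\epsilon$. Once they are fixed, the algorithm acts on block $i$ as in Section V-B, and the transcript is a function of $z$. Joint convexity of $h^2$, data processing and Lemma 4 give (8). $\square$

### D. Proof of the lower bound in Theorem 1

*The hard functions.* Put $K=16K_*$. We use the partitions of Section III-A with new values of $n,k$, and we allow $s'$ active groups:
$$
(n,k,s')=\begin{cases}(N,\ \lceil3K/N\rceil,\ s),&3K\ge N,\\[2pt] (\lceil3K\rceil,\ 1,\ \lfloor\delta(n/3)^d\rfloor),&3K<N.\end{cases}
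$$
In the second case $n\le N$, and each group is covered by at most $(3N/n)^d$ of the cubes $A_j$. Thus in both cases any $s'$ groups are covered by $s$ of the $A_j$. Using $\delta K^d\ge1$, we also have
$$
(3K)^d\le D\le(6K)^d,\qquad G\ge\min\{K,N\}^d,\qquad\frac{s'}G\ge\frac{\delta}{2\cdot3^d},\qquad s'k^d\ge8\delta K_*^d. \tag{15}
$$

Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$, and let $\psi_c$ be its copy on cell $c$, with the same height. Put
$$
f_\theta=\sum_c\theta_c\psi_c,\qquad a=c_1K^{-r}L^{-3/2},
$$
where $c_1\le1/4$ is a small positive constant depending only on $r,d,c_0$.

If all $|\theta_c|\le a$, the derivatives of $f_\theta$ of order $u$ are bounded by $CaK^u$ and have Lipschitz constant at most $CaK^{u+1}$. Their $v$-Hölder constants are then at most $CaK^r\le c_0$. Let $\rho_\theta$ be the law with uniform $x$, labels $y\in\{-1,1\}$ and regression function $f_\theta$. It belongs to $\mathcal M$ whenever $\theta$ is also supported on at most $s'$ groups.

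Fix an $(m,B,P)$-learner. By (15), it suffices to find a prior on such $\theta$ under which its average error is at least $a^2\|\psi\|^2s'/(16G)$. By definition, $K_*$ is at least one of $K_{\rm data}$, $K_{\rm size}$ and $K_{\rm cost}$.

*Case 1: $K_*\ge K_{\rm data}$ or $K_*\ge K_{\rm size}$.* Fix $s'$ groups. On their $l=s'k^d$ cells, put $\theta_c=a\epsilon_c$ with independent uniform signs, and put $\theta_c=0$ elsewhere. Let $Y$ consist of the seed and the final state.

If $K_*\ge K_{\rm data}$, then
$$
I(\epsilon;Y)\le m\max_\epsilon\mathrm{KL}(\rho_\theta\|\rho_0)\le ma^2l/D\le l/8.
$$
If $K_*\ge K_{\rm size}$, then $I(\epsilon;Y)\le B\le\delta K_*^d\le l/8$. In either case, (F1) and (F2) give $\sum_c\mathbf E(\mathbf E[\epsilon_c\mid Y])^2\le l/4$. The posterior mean of $f_\theta$ minimizes the average error, so that error is at least
$$
\frac{a^2\|\psi\|^2}D\cdot\frac{3l}4=\frac34\,a^2\|\psi\|^2\,\frac{s'}G .
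$$

*Case 2: $K_{\rm cost}\le K_*<K_{\rm data}$.* Here $D\le Cm$ and $\Lambda\le CL\log(e/c_1)$. In particular, $\alpha\le1/4$ if $c_1$ is small. By (15), we also have
$$
mPB\le K^{2r}DG. \tag{16}
$$

We simulate the learner on $T=\lceil6m/D\rceil\le Cm/D$ blocks. Call a round *useful* if it contains exactly one nonzero symbol. This has probability $(1-1/D)^{D-1}\ge1/e$, whatever $\theta$ is. Let $\Omega$ be the event that at least $m$ rounds are useful. Markov's inequality, applied to the waiting time, shows that $\Pr(\Omega)\ge1/2$.

At the end of the $i$th useful round, for $i\le m$, we form a sample from the cell $c$ and the sign found in that round. Let $x_i$ be the image in $c$ of an independent uniform point $x_i'\in\mathbb I^d$. Let $y_i$ be the observed sign with probability $\psi(x'_i)$, and an independent uniform sign otherwise. These auxiliary random variables are added to the seed, so the same sample is formed in every pass. Given $\Omega$, the $m$ samples are independent with law $\rho_\theta$ and independent of the learner's seed. We feed them to the learner.

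The simulation stores the learner's state, the number of samples formed in the current pass, and one of $2D+2$ descriptions of the current round. This takes $b\le CBL$ bits, and the final state reveals whether $\Omega$ occurred.

Let $\mathcal L_\theta$ be the joint law of the learner's seed and final state under $\rho_\theta$. Restriction to $\Omega$ and data processing give
$$
\Pr(\Omega)\,h^2(\mathcal L_\theta,\mathcal L_{\theta'})\le\mathbf E_{\rm seed}\,h^2(\Pi_\theta,\Pi_{\theta'}).
$$
By Proposition 1 and (16), for every $\theta\in[-a,a]^D$,
$$
\sum_{g\ \mathrm{silent}}\mathbf E_\epsilon h^2(\mathcal L_\theta,\mathcal L_{\theta+a\epsilon})\le C\,\frac{mPB}D\,a^2\Lambda^2L\le Cc_1^2\log^2(e/c_1)\,G\le\frac G8, \tag{17}
$$
provided that $c_1$ is small enough.

We now define the prior. Choose disjoint families $\mathcal F_1,\dots,\mathcal F_{s'}$, each consisting of $G'=\lfloor G/s'\rfloor$ groups, so that $s'G'\ge G/2$. Independently for each family, leave all its groups silent with probability $1/2$. Otherwise, choose one of its groups uniformly and set $\theta=a\epsilon$ there. All remaining coordinates are zero. Let $\mathbf E^{(i)}$ denote expectation under this prior conditioned on $\mathcal F_i$ being silent.

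Let $\mathcal E_g(\theta)$ be the expectation of $\int_g(\hat f-f_\theta)^2$ under $\rho_\theta$. If $g$ is silent for $\theta$, the squared distance between $f_\theta$ and $f_{\theta+a\epsilon}$ on $g$ is $\Delta=a^2\|\psi\|^2/G$. For any output, the two losses on $g$ therefore sum to at least $\Delta/2$. Since $1-\mathrm{TV}\ge1-h\ge(1-h^2)/2$,
$$
\mathcal E_g(\theta)+\mathcal E_g(\theta+a\epsilon)\ge\frac\Delta4\big(1-h^2(\mathcal L_\theta,\mathcal L_{\theta+a\epsilon})\big).
$$

A family is silent with probability $1/2\ge1/(2G')$, and each of its groups is active with probability $1/(2G')$. The average error is thus at least
$$
\frac1{2G'}\sum_{i=1}^{s'}\mathbf E^{(i)}\sum_{g\in\mathcal F_i}\mathbf E_\epsilon\big[\mathcal E_g(\theta)+\mathcal E_g(\theta+a\epsilon)\big].
$$
For any $F$, we have $\mathbf E^{(i)}F=2\,\mathbf E\big[F\,\mathbf 1\{\mathcal F_i\text{ is silent}\}\big]$. Hence (17) gives
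$$
\sum_{i=1}^{s'}\mathbf E^{(i)}\sum_{g\in\mathcal F_i}\mathbf E_\epsilon h^2(\mathcal L_\theta,\mathcal L_{\theta+a\epsilon})\le\frac G4\le\frac{s'G'}2 .
$$
The average error is therefore at least
$$
\frac\Delta{8G'}\cdot\frac{s'G'}2=\frac{a^2\|\psi\|^2s'}{16G}.
$$

In both cases, (15) and the choice of $a$ give $e(m,B,P)\ge C_1L^{-3}\delta K_*^{-2r}$. Together with Section IV-C, this proves Theorem 1. $\square$
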